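# Transformers as Adaptive Learners: The Depth of In-Context Learning in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can predict an unfamiliar sequence model from demonstrations in the prompt. For hidden Markov models (HMMs), Hao et al. (2025) explain this by a decoupled mechanism: lower layers compute local features, and upper layers pool them across demonstrations. Their analysis assumes that the predictor is linear in the recent tokens. We drop this assumption and determine how many pooling layers are needed, for Transformers with bounded norms, Lipschitz feed-forward maps, and attention that is spread over the demonstrations. For observable HMMs with transitions of rank $d$, we prove that: (i) $3d+4$ layers suffice, with polynomial width, norms and sample size, and with tolerance to inverse-polynomial rounding errors; (ii) $\Omega(d)$ layers are necessary at such norms and tolerance, for any width and any local features. In exact arithmetic with long prompts we determine the whole trade-off. When the other parameters are polynomial in $d$, the best worst-case norm bound $\Lambda$ at depth $D$ satisfies $D\log\Lambda=\Theta(d\log d)$.

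## 1 Introduction

A single pretrained Transformer can solve many tasks when a task is described only by examples (Brown et al., 2020). HMMs are a standard test case for this ability, because the network must infer both the task and a latent state.

Hao et al. (2025) found a clear division of labor in Transformers trained on mixtures of HMMs. Lower layers gather neighboring tokens, upper layers attend almost without regard to position, and the task is recognized gradually across layers. They matched this with a construction that copies a window of tokens and then runs linear regression on it. The construction assumes that the predictor is linear in the window, which Bayesian filtering generally is not. This leaves a basic question: *is it enough to compute features once and then pool them, and if not, how many times must the features be revised?*

In this work we answer the question under the low-rank and multi-step observability assumptions of that paper. The number of revisions is proportional to the rank.

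**Theoretical insights.**

1. **Expressiveness.** With $3d+4$ layers of uniform attention, a Transformer learns observable rank-$d$ HMMs in context. The depth does not depend on the vocabulary, the demonstration length, the observability constant or the accuracy. No linearity or covariance assumption is made (Theorem 1).
2. **Necessity of depth.** Linear depth is necessary, already for two-step observability. The lower bound allows arbitrary width, position encodings and computation inside each demonstration (Theorem 2).
3. **Depth against norm.** In exact arithmetic with long prompts, the worst-case requirement is $D\log\Lambda=\Theta(d\log d)$. A single pooling layer needs norms $d^{\Theta(d)}$ (Theorem 3).

The results concern representation, not training. The feed-forward maps in the general upper bounds are Lipschitz, but we do not claim that they are small networks. On the hard instances, an ordinary Transformer of polynomial size attains the lower bound (Proposition 1).

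### 1.1 Related works

For fully observed Markov chains of any order, constant depth suffices for in-context learning (Rajaraman et al., 2024; Ekbote et al., 2025). For a known automaton or HMM, logarithmic-depth constructions are given by Liu et al. (2023) and Hu et al. (2024). For unknown HMMs, Hao et al. (2025) and Dai et al. (2026) implement particular regression and spectral predictors. Raj and Reddy (2026) connect depth with adaptive inference, which is also our viewpoint. We know of no earlier matching depth bounds for learning HMMs in context. Appendix A discusses other lower bounds and the origins of our techniques.

## 2 Starting from an example

### 2.1 Task settings

Fix integers $R\ge2$, $g\ge1$ and $\beta\ge1$, and put $T=(R+1)g$ and $q=2^\beta$. A task in the *chain family* is a secret $s=(s_1,\dots,s_T)$ with $s_t\in\mathbb F_2^\beta$. We set $s_t=0$ for $t\le g$ and for $t>T$. Under the prior, the other blocks are independent and uniform.

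A task emits independent *episodes* of length $T+1$ as follows.

1. Draw $\tau\in[T]$, with probability $1/(2T)$ for each $t<T$ and the remaining mass on $T$.
2. Emit the *letters* $(1,x_1),\dots,(\tau,x_\tau)$, where the $x_t\in\mathbb F_2^\beta$ are independent and uniform.
3. Draw $\iota\in[\beta]$ uniformly and emit the *report* $[\tau,\iota,y]$, where
$$y=\sum_{t\le\tau}\langle x_t,s_t\rangle+s_{\tau+g,\iota}\pmod 2.$$
4. Fill each remaining position $t$ with a blank $\square_t$.

The vocabulary has $T(q+2\beta)+T-1$ tokens.

### 2.2 What the demonstrations reveal

A report at time $\tau$ contains one bit of $s_{\tau+g}$, masked by a parity of the preceding letters. A learner that knows $s_{1:t}$ can remove the masks for $\tau\le t$ and obtain $s_{1:t+g}$ by averaging. So $R$ rounds of averaging recover the task.

The feature that is useful in each round depends on the result of the previous round. Our lower bounds show that this dependence cannot be avoided.

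## 3 Problem setup

### 3.1 Transformer architecture

The prompt consists of sequences $z_1,\dots,z_{n+1}$. Attention is unmasked or causal. Let $\mathcal V_a$ be the set of tokens visible to token $a$. Let $n_i$ be the number of sequences visible from sequence $i$, so that $n_i=n+1$ without a mask and $n_i=i$ with a causal mask.

**Local features.** Token $a$ of sequence $i$ starts in the state $u_a=\Phi_a(z_i)$, an arbitrary function of its position and its own sequence. This stage is not counted in the depth. It covers the lower layers of Hao et al., with windows cut at the delimiters.

**Attention layer.** Each of the $D$ layers has its own parameters and computes
$$y_a=\sum_h\sum_{b\in\mathcal V_a}\alpha^h_{ab}V^hu_b,\qquad u_a\leftarrow G_a(u_a+y_a).$$
Each head is of one of two types:
$$\text{softmax: }\ \alpha_{ab}\propto\exp(u_a^\top A_{ab}u_b+\omega_{ab}),\qquad \text{ReLU: }\ \alpha_{ab}=\frac{\mathrm{ReLU}(u_a^\top A_{ab}u_b)}{|\mathcal V_a|}.$$
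The position biases $\omega_{ab}$ are arbitrary. The dependence of $A_{ab}$ on positions covers rotary encodings.

**Scale.** The Transformer has *scale* $\Lambda$ if:

- each layer has at most $\Lambda$ heads;
- all $A_{ab}$ and $V^h$ have operator norm at most $\Lambda$;
- all $\Phi_a$ and $G_a$ take values in the Euclidean ball of radius $\Lambda$;
- each $G_a$ is $\Lambda$-Lipschitz.

We always take $\Lambda$ to be at least $2$, the vocabulary size and the sequence lengths. The width is unrestricted.

**Diffuse attention.** A run is *diffuse* if every softmax head has $\alpha_{ab}\le\Lambda/n_i$ whenever $a$ lies in sequence $i$ and $b$ lies in another sequence. Attention inside a sequence may be arbitrarily sharp. So may attention that selects a sufficiently common pattern, as induction heads do. ReLU heads need no condition.

### 3.2 In-context learning for hidden Markov models

An HMM $\mathbb P$ with $p$ observation symbols is drawn from a prior. The demonstrations $z_1,\dots,z_n$ are independent samples of $o_{1:L}$. The test sequence $z_{n+1}$ is an independent sample of $o_{1:k-1}$, followed by a placeholder token. The prediction is given by the first $p$ coordinates of the placeholder's final state.

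The *loss* of a diffuse run is the $\ell_1$ distance between the prediction and $\mathbb P(\cdot\mid o_{1:k-1})$. A run that is not diffuse is charged loss $2$. A lower bound on the loss therefore says that the network must either err or concentrate its attention.

To model rounding, we allow a vector of norm at most $\eta$ to be added to each $y_a$ in each layer. Let $\mathrm{Err}_\eta$ be the expectation, over the task and the prompt, of the largest loss under such perturbations. Thus $\mathrm{Err}_0$ is the error in exact arithmetic.

## 4 Theoretical analysis

**Notation.** Unmarked norms are Euclidean or operator norms. We write $\|\mathbb P-\mathbb P'\|_1$ for the distance between the laws of $o_{1:L}$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute.

### 4.1 Low-rank HMM

**Assumption 1 (Low rank).** The hidden space is finite, and the transition matrix has rank at most $d$.

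**Assumption 2 (Multi-step observability).** Let $m<L$, and let $\mathbb M b$ be the law of $m$ consecutive observations when the first hidden state has law $b$. For some $\gamma\in(0,1]$ and all distributions $b,b'$,
$$\|\mathbb Mb-\mathbb Mb'\|_1\ge\gamma\|b-b'\|_1.$$

These are the structural assumptions in Theorem 2 of Hao et al. The example of Section 2 satisfies them.

**Lemma 1.** Every task in the chain family is a time-homogeneous HMM with fewer than $7T$ states. It satisfies Assumption 2 with $m=2$ and $\gamma=1/(2T)$.

### 4.2 Main results

For $\varepsilon\in(0,1/2]$, put $N=dLp^m/(\gamma\varepsilon)$.

**Theorem 1 (Linear depth suffices).** Fix $k\le L$ and any prior on HMMs satisfying Assumptions 1 and 2. There is an unmasked Transformer with $3d+4$ layers, one uniform attention head per layer, and width and scale at most $N^C$, such that
$$\mathrm{Err}_\eta\le\varepsilon\qquad\text{for all } n\ge N^C \text{ and } \eta\le N^{-C}.$$

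The proof is in Appendix B. For a stationary HMM and $k>L$, one can apply the network to the last $L-1$ tokens. By the triangle inequality, this adds only the finite-memory approximation error $\mathbb E\|\mathbb P(\cdot\mid o_{1:k-1})-\mathbb P(\cdot\mid o_{k-L+1:k-1})\|_1$.

**Theorem 2 (Linear depth is necessary).** Consider the chain family with $L=T+1$ and $k\in\{L,2L\}$. Take an unmasked Transformer of depth $1\le D<R$ and scale $\Lambda$, and let $\eta\in(0,1]$. If
$$n\ge(\Lambda/\eta)^C\qquad\text{and}\qquad(\Lambda/\eta)^{CD}\le q^{(R-D)g},$$
then $\mathrm{Err}_\eta\ge1/50$. This holds even if the maps $G_a$ are not Lipschitz.

The proof is in Appendix C. To compare the two theorems, let $\mathcal H_d$ be the class given by Assumptions 1 and 2 with
$$m=2,\qquad \gamma=1/d,\qquad p=d^2,\qquad k=L=\lfloor d/7\rfloor+1.$$
Say that given resources *suffice for $\mathcal H_d$* if, for every prior on $\mathcal H_d$, some unmasked Transformer with those resources has error at most $1/100$.

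**Corollary 1.** Let $a$ be a sufficiently large constant, let $\Lambda=1/\eta=d^a$, and let $n\ge d^{Ca}$. For large $d$, the least depth that suffices for $\mathcal H_d$ lies between $cd/a$ and $3d+4$.

*Proof.* Here $N=d^{O(1)}$, so Theorem 1 gives the upper bound. For the lower bound take $g=1$, $T=\lfloor d/7\rfloor$ and $T\le q<2T$. By Lemma 1, this chain family lies in $\mathcal H_d$ once its vocabulary is padded. Theorem 2 then requires $D\ge R$ or $d^{2aCD}>q^{R-D}$. ∎

An ordinary Transformer can carry out the procedure of Section 2.2.

**Proposition 1.** On the chain family with $L=T+1$ and $k\in\{L,2L\}$, there is an unmasked $R$-layer Transformer whose prediction is exact with probability at least $1-\delta$ whenever $n\ge C(T\beta)^3\log(T\beta/\delta)$. Each layer has one ReLU head and a residual ReLU network with one hidden layer. The size and scale are polynomial in $p$, and the local features are linear in the one-hot codes of the last $L$ positions.

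The proof is in Appendix D.

**Limits of decoupling.** Linear regression on fixed features uses the demonstrations only through one batch of second moments. However many gradient steps follow, it is an instance of $D=1$ with an unrestricted map $G_a$. By Theorem 2, it fails on the chain family for every choice of polynomially bounded features, if it must tolerate inverse-polynomial errors in those moments.

**Role of diffuseness.** Some such condition is needed when the maps $G_a$ are unrestricted. A head that singled out polynomially many demonstrations could copy them all to the last token, where one feed-forward map could solve the task.

### 4.3 Extension to exact arithmetic

Without rounding, a network can keep an exponentially small correlation and amplify it over later layers. The next result determines how much this helps.

**Theorem 3.**

(i) Consider the chain family with $L=T+1$ and $k\in\{L,2L\}$. Take an unmasked or causal Transformer of depth $1\le D<R$ and scale $\Lambda$. If $\Lambda^{CD}\le\min\{n,\ q^{(R-D)g}\}$, then $\mathrm{Err}_0\ge1/50$.

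(ii) In the setting of Theorem 1, let $1\le D\le d$ and $n\ge N^{Cd}$. There is an unmasked Transformer of depth $D$ and scale $N^{Cd/D}$ with $\mathrm{Err}_0\le\varepsilon$.

The proof is in Appendix E. Applying (i) to the family used in Corollary 1, for which $R-D\ge R/2$ in the range below, gives the following.

**Corollary 2.** Let $d$ be large, $n\ge d^{Cd}$ and $1\le D\le d/20$. In exact arithmetic, the optimal scale $\Lambda$ for $\mathcal H_d$ at depth $D$ satisfies
$$D\log\Lambda=\Theta(d\log d).$$

**Layerwise modeling.** The proof of (i) also constrains intermediate layers. With many demonstrations, the states in layer $l$ are nearly independent of all but the first $l\,(g\beta+O(\log\Lambda))$ secret bits. Hao et al. observed gradual task recognition in trained networks. On the chain family, it is forced for every choice of weights at a given scale.

## 5 Transformer construction and proof sketches

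### 5.1 Proof sketch for Theorem 1

Each token stores the averages computed so far and selects an HMM consistent with them. It evaluates polynomially many features built from this candidate, and the next layer averages them.

The features are of two kinds. The first are the candidate's own predictions. The second are its forecasts of the first kind, made from earlier positions. If the candidate is wrong, one of these features exposes a new direction in the space of true predictive states. That space has dimension at most $d+1$, so a determinant argument bounds the number of rounds.

### 5.2 Proof sketches for Theorems 2 and 3

A diffuse attention layer is a Lipschitz function of averages over demonstrations. An average of features that do not depend on the next few secret blocks is nearly uncorrelated with all later reports. Rounding can erase what remains, which gives Theorem 2.

In exact arithmetic, we instead track the dependence on every secret block at once, using an exponentially weighted seminorm. One layer multiplies this seminorm by at most $\Lambda^{O(1)}q^{g/4}$. For the matching upper bound, one layer measures short-word probabilities very accurately and the remaining layers amplify them.

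## 6 Conclusion

Local features followed by position-free pooling can learn every observable low-rank HMM, provided that the features are revised between pooling steps. At polynomial scale and tolerance, $\Theta(d)$ steps are necessary and sufficient. Two questions remain open here: the optimal scale at intermediate depths in the presence of rounding, and whether gradient-based pretraining finds such adaptive solutions.

## A Related works

**Depth of Transformers.** Chen et al. (2024) prove width lower bounds for decoders, up to depth roughly doubly logarithmic in the prompt length. They allow sharp attention, so their model is incomparable with ours. Yang et al. (2025) prove a depth hierarchy for language recognition at fixed precision. Gatmiry et al. (2024) bound the depth of attention-only networks for linear regression in terms of the condition number. Tracking the sensitivity of soft attention through layers goes back to Hahn (2020).

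**Statistical queries.** Our lower bounds treat a layer as a round of statistical queries (Kearns, 1998). Lemma 5 below is the Fourier argument of Blum et al. (1994). Masking a bit by a parity to force adaptivity is in the spirit of Kasiviswanathan et al. (2011), and encoding parities in HMMs is due to Mossel and Roch (2005).

**Hidden Markov models.** We use observable operators (Jaeger, 2000; Hsu et al., 2012) and their stability under multi-step observability (Liu et al., 2022). Functions of the history serve as instruments, as in Hefny et al. (2015). Eliminating models by witnesses and a volume bound follows Sun et al. (2019). Lemma 8 is a quantitative form of the basis-building argument of Tzeng (1992).

## B Proofs for Theorem 1

In this appendix, a *model* is an HMM satisfying Assumptions 1 and 2.

### B.1 Observable operators

Put $J=p^m$ and $\Gamma=3\sqrt J/\gamma$. Write any vector $b$ as $b_0+\sigma b_1$, where $b_0$ sums to zero and $b_1$ is a distribution. Since $|\sigma|\le\|\mathbb Mb\|_1$, Assumption 2 gives $\|b\|_1\le(3/\gamma)\|\mathbb Mb\|_1$. In particular, $\mathbb M$ is injective.

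Let $\mathbb A_o(h',h)=\mathbb P(o\mid h)\mathbb P(h'\mid h)$, and put $B_o=\mathbb M\mathbb A_o\mathbb M^+$, using the pseudoinverse. For a word $w$ of length $t$, define
$$B_w=B_{w_t}\cdots B_{w_1},\qquad v(w)=\mathbb P(o_{1:t}=w,\ o_{t+1:t+m}=\cdot\,)\in\mathbb R^J.$$
Then $v(wo)=B_ov(w)$. By Assumption 1, all $v(w)$ lie in a subspace $\mathcal W$ of dimension at most $d+1$.

The matrices $\mathbb A_o$ are nonnegative and their sum is column-stochastic. Hence, for every $t\ge0$,
$$\sum_{|w|=t}\|B_wu\|_1\le\Gamma\|u\|.\tag{1}$$
Let $B$ be the matrix that stacks the $B_o$. By (1), $\|B\|\le\Gamma$.

For two models $\hat{\mathbb P}$ and $\mathbb P'$, put $\Delta=\hat B-B'$. For $|w|=t$, telescoping gives
$$\hat v(w)-v'(w)=\hat B_w\big(\hat v(\emptyset)-v'(\emptyset)\big)+\sum_{r=0}^{t-1}\hat B_{w_{r+2:t}}\,\Delta_{w_{r+1}}\,v'(w_{1:r}).\tag{2}$$
Exchange the two models in (2), sum over $|w|=L-m$, and apply (1). This gives
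$$\|\hat{\mathbb P}-\mathbb P'\|_1\le\Gamma\|\hat v(\emptyset)-v'(\emptyset)\|+\Gamma\sqrt p\sum_{t<L-m}\ \sum_{|w|=t}\|\Delta\hat v(w)\|.\tag{3}$$

### B.2 Features that expose a wrong model

A *probe* is a function $f$ from the words of some length $t<L-m$ to $[-1,1]$. Put $v[f]=\sum_wf(w)v(w)$, so that $\|v[f]\|\le1$. The *answer* to the probe is
$$\big(v[f],\,Bv[f]\big)=\mathbb E\big[f(o_{1:t})\,(e_{o_{t+1:t+m}},\ e_{o_{t+1:t+m+1}})\big],$$
where $e$ denotes a one-hot vector. It is the mean of a bounded feature of one demonstration.

**Lemma 2.** Each model $\hat{\mathbb P}$ has a list $\mathcal Q(\hat{\mathbb P})$ of $N^{O(1)}$ probes with the following property. Let $\theta\le1$, and let $\mathbb P'$ be a model with
$$\|\hat v(\emptyset)-v'(\emptyset)\|\le\theta,\qquad\|\Delta v'[f]\|\le\theta\quad\text{for all }f\in\mathcal Q(\hat{\mathbb P}).$$
Then $\|\hat{\mathbb P}-\mathbb P'\|_1\le N^{O(1)}\sqrt\theta$.

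*Proof.* The probes of the first kind are
$$f_{t,j}(w)=\hat v(w)_j/\hat{\mathbb P}(w),\qquad |w|=t<L-m,\quad j\in[J],$$
with $0/0=0$.

For each such probe $f$ of length $t$, each $r<t$ and each symbol $o$, define
$$H_{r,o}(w)=\sum_{|w'|=t-r-1}f(wow')\,\hat B_{w'},\qquad |w|=r.$$
By (1), each entry of $H_{r,o}/\Gamma$ is a probe. These are the probes of the second kind.

Multiply (2) by a probe $f$ of the first kind and sum over $w$. The initial term has norm at most $\Gamma\theta$. The remaining terms are
$$\sum_{r,o}\ \sum_{|w|=r}H_{r,o}(w)\,\Delta_ov'(w).$$
Coordinate $i$ of the inner sum equals
$$\Gamma\sum_j\Big(\Delta_o\,v'\big[(H_{r,o})_{ij}/\Gamma\big]\Big)_j,$$
which is at most $\Gamma J\theta$ in absolute value. Therefore $\|\hat v[f]-v'[f]\|\le N^{O(1)}\theta$. Since $\|\Delta\|\le2\Gamma$, we also have $\|\Delta\hat v[f]\|\le N^{O(1)}\theta$.

By Cauchy–Schwarz,
$$\Big(\sum_{|w|=t}\|\Delta\hat v(w)\|\Big)^2\le\sum_{|w|=t}\frac{\|\Delta\hat v(w)\|^2}{\hat{\mathbb P}(w)}=\sum_j\big\langle\Delta e_j,\ \Delta\hat v[f_{t,j}]\big\rangle\le N^{O(1)}\theta.$$
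Now apply (3). ∎

### B.3 The learner

Suppose every answer is recorded with Euclidean error at most $\zeta$. Call a model *consistent* if its exact answers are within $\zeta$ of all recorded answers. The true model is always consistent. The learner makes its choices by a fixed rule and proceeds as follows.

- In round $0$, ask the constant probe $1$ of length $0$.
- In each round $r=1,\dots,3(d+1)$, choose a consistent model $\hat{\mathbb P}_r$ and ask $\mathcal Q(\hat{\mathbb P}_r)$.
- At the end, output a consistent model $\mathbb P'$.

**Lemma 3.** For some $\zeta=N^{-O(1)}$, the output always satisfies $\|\mathbb P-\mathbb P'\|_1\le\varepsilon/4$.

*Proof.* Let $M$ be a sufficiently large constant power of $N$, and put $\zeta=M^{-2}/\sqrt{3(d+1)}$.

For the analysis, start with $\Sigma=M^{-4}I$ on the true subspace $\mathcal W$. In round $r\ge1$, if some probe has $v[f]^\top\Sigma^{-1}v[f]>M^2$, add $v[f]v[f]^\top$ to $\Sigma$ for one such probe. Each addition multiplies $\det\Sigma$ by more than $1+M^2$.

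By the trace bound and the AM–GM inequality, the total growth of the determinant is at most $(1+3M^4)^{d+1}$. This is less than $(1+M^2)^{3(d+1)}$, so some round $r$ makes no addition. For every probe $f$ of that round we can therefore write
$$v[f]=\sum_ic_i\,v[f_i]+M^{-2}u,\qquad\|c\|^2+\|u\|^2\le M^2,$$
where the $f_i$ are at most $3(d+1)$ probes from earlier rounds.

Let $\mathbb P'$ be any model that is consistent at the end, and put $\Delta=\hat B_r-B'$. The answers of $\hat{\mathbb P}_r$ and $\mathbb P'$ to each $f_i$ differ by at most $2\zeta$. Hence $\|\Delta v'[f_i]\|\le4\Gamma\zeta$.

On every probe asked, $v$ and $v'$ also differ by at most $2\zeta$. It follows that $\|\Delta v[f_i]\|\le8\Gamma\zeta$, and then
$$\|\Delta v'[f]\|\le8\Gamma\zeta M\sqrt{3(d+1)}+2\Gamma/M+4\Gamma\zeta\le14\Gamma/M.$$
Round $0$ gives $\|\hat v_r(\emptyset)-v'(\emptyset)\|\le2\zeta$. Lemma 2 now yields $\|\hat{\mathbb P}_r-\mathbb P'\|_1\le\varepsilon/8$. This applies both to the output and to the true model. ∎

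### B.4 Transformer construction

**Rounding the answers.** Each round uses at most $Q=N^{O(1)}$ scalar means. Round each population mean to the center of its cell in a grid of mesh $\zeta/\sqrt Q$. Give each round an independent uniform grid offset.

The means of a round do not depend on that round's offset. Hence, for some $\delta=N^{-O(1)}\le1/4$, all means in all rounds are at least $3\delta$ from the cell boundaries with probability at least $1-\varepsilon/8$. Fix offsets for which this holds on a set of tasks of prior mass at least $1-\varepsilon/8$.

For each such task, the probes and cells are now deterministic. Let $n\ge N^C$. By Hoeffding's inequality, with probability at least $1-\varepsilon/8$ all the empirical means are within $\delta$ of the population means. This remains true after multiplying them by $nL/(nL+k)$.

**Layers.** A token's state has four parts:

- a $0/1$ code of its own sequence;
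- the integer cell indices recorded so far;
- an outbox, holding the current round's features of its demonstration, or zero for a test token;
- an inbox, equal to zero.

The uniform head averages the outboxes into each inbox. The map $G$ rounds the code and the stored indices, appends the cell indices of the inbox, and writes the next outbox. If no model is consistent, it uses an arbitrary one. In the last layer it outputs $\mathbb P'(\cdot\mid o_{1:k-1})$ instead.

First define $G$ only on inputs satisfying two conditions. The code and indices must be within $1/4$ of valid values. The inbox coordinates must lie in $[-2,2]$, at distance at least $\delta$ from the cell boundaries. The outputs have norm $N^{O(1)}$, and inputs with different outputs are at least $2\delta$ apart. So $G$ is $N^{O(1)}$-Lipschitz on this set. Extend it by Lemma 9, with values in a ball, or in the probability simplex for the last layer.

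For $\eta\le\delta$, outside an event of probability at most $\varepsilon/4$, every perturbed run records the correct cells. The loss never exceeds $2$. By Lemmas 3 and 10,
$$\mathrm{Err}_\eta\le2\cdot\frac\varepsilon4+2\cdot\frac\varepsilon4=\varepsilon.\qquad∎$$

## C Proofs for Lemma 1 and Theorem 2

### C.1 The chain family is an observable HMM

Use three kinds of states.

- A letter state $(t,u,c)$, with $u,c\in\mathbb F_2$, emits $(t,x)$ with $x$ uniform subject to $\langle x,s_t\rangle=u$. Here $c$ is the running parity through step $t$. Omit $u=1$ when $s_t=0$.
- A report state $(t,c)$ emits $[t,\iota,c+s_{t+g,\iota}]$ with $\iota$ uniform.
- There is one blank state for each position $3,\dots,T+1$.

From $(t,u,c)$, move to the report state $(t,c)$ with probability $\Pr(\tau=t\mid\tau\ge t)\ge1/(2T)$. Otherwise move to $(t+1,u',c+u')$, where $u'$ has the law of $\langle x,s_{t+1}\rangle$ for uniform $x$. After a report, pass through the remaining blanks and restart at $(1,0,0)$. This generates the required episodes with fewer than $7T$ states.

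A report or blank state is identified by its emission. A letter state is identified by its emission followed by a report. So each state has a set of token pairs with probability at least $1/(2T)$ from that state and probability zero from all others. Hence $\|\mathbb Mb\|_1\ge\|b\|_1/(2T)$ for every vector $b$. ∎

### C.2 Attention as an average

Let $U_i$ be the concatenation of the token states of sequence $i$.

**Lemma 4.** There is $\kappa=\Lambda^{O(1)}$ such that each layer has maps $K_{ij}$ and $Y_i$ with the following properties. Both maps are $\kappa$-Lipschitz in each argument, and $\|K_{ij}\|\le\kappa$. Whenever the layer is diffuse, the attention output of sequence $i$ is $Y_i(U_i,\mu_i)$, where
$$\mu_i=\frac1{n_i}\sum_{j\ne i\text{ visible}}K_{ij}(U_i,U_j).$$

*Proof.* There are at most $\Lambda$ heads and at most $\Lambda$ tokens per sequence. So it suffices to treat one head and one query token $a$, and then concatenate. For a ReLU head the claim is immediate, because states are bounded and $|\mathcal V_a|\ge n_i$.

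For a softmax head, shift the biases so that $\sum_be^{\omega_{ab}}=1$. Let $\lambda_b$ be the logits and $Z=\sum_be^{\lambda_b}$. Then $|\ln Z|\le\Lambda^3$. Put $\theta_b=1$ for tokens of sequence $i$, and $\theta_b=\Lambda/n_i$ for the others. For each integer $c$ with $|c|\le\Lambda^3+1$, define
$$w_{b,c}=\min\{e\theta_b,\ e^{\lambda_b-c}\},\qquad Z_c=\sum_bw_{b,c},\qquad S_c=\sum_bw_{b,c}Vu_b.$$
Each $w_{b,c}$ is bounded by $e\theta_b$ and is $e\theta_b$-Lipschitz in $\lambda_b$. Let $K_{ij}$ be $n_i$ times the contribution of sequence $j$ to $(Z_c,S_c)_c$. Its norm and Lipschitz constants are $\Lambda^{O(1)}$.

Put $\varphi(x)=(1-|\ln x|)_+/x$ for $x>0$, and $\varphi(x)=0$ otherwise. This function is bounded and Lipschitz. Define the output of $Y_i$ to be
$$\sum_c\varphi(Z_c)\,S_c.$$
After projecting $\mu_i$ onto a ball of radius $\Lambda^{O(1)}$ containing the ranges of all $K_{ij}$, this map is $\Lambda^{O(1)}$-Lipschitz.

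Now suppose that $\alpha_{ab}\le\theta_b$ for all $b$.

- If $c\ge\ln Z-1$, no truncation occurs, and $\varphi(Z_c)S_c=(1-|\ln Z-c|)_+\sum_b\alpha_{ab}Vu_b$.
- If $c<\ln Z-1$, then $w_{b,c}\ge e\alpha_{ab}$. So $Z_c\ge e$, and both sides of the same identity vanish.

The coefficients $(1-|\ln Z-c|)_+$ sum to one over $c$, which proves the claim. ∎

### C.3 Two facts about the chain family

Let $P_s$ be the law of an episode. Let $\nu$ be the same law with $y$ replaced by an independent uniform bit. Then $dP_s/d\nu=1+\psi_s$, where
$$\psi_s(z)=(-1)^{\,y+\sum_{t\le\tau}\langle x_t,s_t\rangle+s_{\tau+g,\iota}}.$$
In particular, every demonstration and the test sequence has density at most $4$ with respect to a law that does not depend on $s$. For functions of $s$, the norm $\|\cdot\|_{L^2}$ is taken over the prior.

**Lemma 5.** Let $f(z;s)$ be vector-valued and depend on $s$ only through $s_{1:r}$, where $r\ge g$. Suppose $\|f(z;\cdot)\|_{L^2}\le A$ for each $z$. Then, for every $t$,
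$$\big\|\mathbb E_\nu[\psi_sf\mid\tau=t]\big\|_{L^2}\le A\,q^{-(t-r)_+/2}.$$

*Proof.* For $t\le r$, use Jensen's inequality. For $t>r$, fix $\iota$ and $s_{1:r}$. Up to a sign that does not depend on $(x,y)$, the function $\psi_s$ is a character determined by $s_{r+1:t}$. These $q^{t-r}$ characters are equally likely and orthonormal. Apply Bessel's inequality to each coordinate of $f$, and then average over $\iota$ and $s_{1:r}$. ∎

Let $\mathcal E$ be the following event. The last test episode has $\tau=T$ and $x_T\ne0$, and, if $k=2L$, the first test episode has $\tau\notin\{T-g,T\}$.

On $\mathcal E$, the next token is a report with bit $y^*=\sum_t\langle x_t,s_t\rangle\bmod2$. Let $\hat y$ be the total predicted mass on the tokens $[T,\iota,1]$, clipped to $[0,1]$. On $\mathcal E$, the loss is at least $|\hat y-y^*|$.

**Lemma 6.** Let $F\in[0,1]$ be a function of the test sequence, of $s_{1:T-1}$ and of independent randomness. Then $\mathbb E\big[1_{\mathcal E}|F-y^*|\big]\ge1/48$.

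*Proof.* Since $T\ge3$,
$$\Pr(\mathcal E)\ge\frac12\cdot\frac12\cdot\frac{T-2}{2T}\ge\frac1{24}.$$
The event $\mathcal E$ is determined by the test sequence. On it, the likelihood of that sequence does not involve $s_T$. So $s_T$ is uniform given the arguments of $F$. Since $x_T\ne0$, the bit $y^*$ is uniform too. ∎

### C.4 Proof of Theorem 2

Put
$$H=(\Lambda/\eta)^{C/2},\qquad g'=\lfloor\log_qH\rfloor,\qquad t_l=g+l(g+g').$$
The hypothesis gives $Dg'<(R-D)g$, so $t_D<T$.

**Reference states.** We define states $\bar U_i^l(z)$ that depend on $s$ only through $s_{1:t_l}$. For $l=0$, use the local features. For $l\ge1$, let $P_s^l$ be the law with density $1+\psi_s1\{\tau\le t_{l-1}+g'\}$ with respect to $\nu$. It depends only on $s_{1:t_l}$. Using the maps of layer $l$, put
$$\bar\mu_i^l(z)=\frac1{n+1}\sum_{j\le n,\ j\ne i}\mathbb E_{z'\sim P_s^l}\,K_{ij}\big(\bar U_i^{l-1}(z),\bar U_j^{l-1}(z')\big),$$
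$$\bar U_i^l(z)=G\Big(\bar U_i^{l-1}(z)+Y_i\big(\bar U_i^{l-1}(z),\bar\mu_i^l(z)\big)\Big),$$
where $G$ acts token by token.

Let $\tilde\mu_i^l$ be the average in Lemma 4, evaluated at the states $\bar U_j^{l-1}(z_j)$. Then
$$\mathbb E\|\tilde\mu_i^l-\bar\mu_i^l(z_i)\|\le\frac\kappa n+\frac\kappa{\sqrt n}+4\kappa q^{-(g'+1)/2}\le\frac{6\kappa}{\sqrt H}.$$
The first term accounts for the test sequence. The second is the sampling error, since the other demonstrations are independent given $s$ and $z_i$. The third is the cost of replacing $P_s$ by $P_s^l$. It follows from Lemma 5 for each fixed value of $z_i$, together with the density bound $4$.

**The perturbation.** Call $i$ *bad* if $\|\tilde\mu_i^l-\bar\mu_i^l(z_i)\|>\eta/(2\kappa)$ for some $l$. By Markov's inequality, each $i$ is bad with probability at most
$$\upsilon=\frac{12D\kappa^2}{\eta\sqrt H}.$$
Let $\mathcal G$ be the event that the test sequence is not bad and that at most an $\eta/(4\kappa^2)$ fraction of all sequences are bad. Since $D\le\Lambda$, for large $C$ we have
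$$\Pr(\mathcal G^c)\le\upsilon\,(1+4\kappa^2/\eta)\le1/1200.$$

Work on $\mathcal G$. Suppose that, before layer $l$, every sequence that is not bad is in its reference state. For such a sequence $i$, the actual average $\mu_i$ is within $\eta/(2\kappa)$ of $\tilde\mu_i^l$. Hence it is within $\eta/\kappa$ of $\bar\mu_i^l(z_i)$. If the layer is diffuse, the attention output is within $\eta$ of the reference output, and a permitted perturbation makes the two equal.

By induction, there is a perturbed run that either is not diffuse or ends with the test sequence in its reference state. In the first case the loss is $2$. In the second, $\hat y$ equals a fixed function of the test sequence and $s_{1:T-1}$. Lemma 6 gives
$$\mathrm{Err}_\eta\ge\frac1{48}-\frac1{1200}=\frac1{50}.\qquad∎$$

## D Proof for Proposition 1

Every token has a constant coordinate $1$. The last position of each sequence also holds the following features of its last episode:

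- the letter bits $X_{t,\iota}$, set to zero for $t>\tau$;
- the indicator $E_{t,\iota}$ of a visible report with indices $(t,\iota)$, and that report's bit $Y$;
- the indicator $I$ of a letter at position $T$;
- the keys $K_{t+g,\iota}=1\{\text{the report is }[t,\iota,1]\}$ for $t\le g$.

All other coordinates start at zero. They include the remaining keys and an accumulator $c$.

Let $\phi_{t,\iota}$ be the number of reports with indices $(t,\iota)$ in the prompt, multiplied by $2T\beta L/(nL+k)$. By the Chernoff bound, with probability at least $1-\delta$,
$$|\phi_{t,\iota}-1|\le\frac1{4T\beta}\qquad\text{for all }t<T\text{ and all }\iota.$$
Assume this event.

Choose a piecewise linear function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals $j\bmod2$ within $1/4$ of each integer $0\le j\le T\beta+1$. It needs $O(T\beta)$ ReLU units. Put $M=T\beta+2$ and $\mathcal I_l=\{lg+1,\dots,(l+1)g\}$.

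We maintain the following invariant before layer $l$:
$$K_{t,\iota}=E_{t-g,\iota}\,s_{t,\iota}\qquad\text{for }t\in\mathcal I_l.$$
It holds for $l=1$, because $s_{1:g}=0$.

The head of layer $l$ has logit $\sum_{t\in\mathcal I_l,\,\iota}X_{t,\iota}(a)K_{t,\iota}(b)$. Its value writes the constant $2T\beta L$ to the accumulator. After this head,
$$c=\sum_{g<t\le(l+1)g}\ \sum_\iota X_{t,\iota}\,s_{t,\iota}\,\phi_{t-g,\iota}.$$
This is within $1/4$ of the integer obtained by replacing every $\phi$ by $1$.

For $l<R$ and $t\in\mathcal I_l$, the feed-forward network writes
$$K_{t+g,\iota}=\chi\big(c+Y-M(1-E_{t,\iota})\big).$$
This is zero if $E_{t,\iota}=0$. Otherwise it is the unmasked bit $s_{t+g,\iota}$. So the invariant is preserved.

The last layer outputs $\chi(c-M(1-I))/\beta$ on each token $[T,\iota,1]$. It outputs $\chi(c+1-M(1-I))/\beta$ on each token $[T,\iota,0]$, and $1-I$ on $\square_{T+1}$. This is the true conditional law. The weights are polynomially bounded, and so are the states on every prompt. Projecting onto a ball of polynomial radius therefore changes nothing. ∎

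## E Proofs for Theorem 3

### E.1 The lower bound

Let $s^{[r]}$ be $s$ with the blocks $s_r,\dots,s_T$ resampled independently. For a vector-valued function $F$ of $s$, define
$$|F|_*=\max_{g<r\le T}\ q^{(r-g)/4}\,\big\|F(s)-F(s^{[r]})\big\|_{L^2}.$$

**Lemma 7.** Suppose $\|f(z;s)\|\le A$ everywhere and $|f(z;\cdot)|_*\le A$ for every $z$. Then $\bar f(s)=\mathbb E_{z\sim P_s}f(z;s)$ satisfies
$$|\bar f|_*\le26\,q^{g/4}A.$$

*Proof.* Write $f=\sum_{r=g}^Tf_r$, where $f_g=\mathbb E_sf$ and
$$f_r=\mathbb E[f\mid s_{1:r}]-\mathbb E[f\mid s_{1:r-1}]\qquad(r>g).$$
These expectations are taken with $z$ fixed. By Jensen's inequality, $\|f_r(z;\cdot)\|_{L^2}\le Aq^{-(r-g)/4}$. Applying Lemma 5 to each $f_r$ gives
$$\big\|\mathbb E_\nu[\psi_sf\mid\tau=t]\big\|_{L^2}\le A\sum_rq^{-(r-g)/4-(t-r)_+/2}=Aq^{-(t-g)/4}\sum_rq^{-|t-r|/4}\le12Aq^{-(t-g)/4}.$$

Fix $r_0>g$ and split
$$\bar f(s)=\mathbb E_\nu\big[(1+\psi_s1\{\tau<r_0-g\})\,f\big]+\mathbb E_\nu\big[\psi_s1\{\tau\ge r_0-g\}\,f\big].$$
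The weight in the first term is at most $2$, and it is the same for $s$ and $s^{[r_0]}$. So resampling changes this term by at most $2Aq^{-(r_0-g)/4}$ in $L^2$.

The second term has $L^2$ norm at most $12Aq^{g/4}q^{-(r_0-g)/4}$. Resampling changes it by at most twice that. ∎

Replace every attention output by the expression $Y_i(U_i,\mu_i)$ of Lemma 4. This does not change a diffuse run, and other runs have loss $2$. So it suffices to bound $\mathbb E[1_{\mathcal E}|\hat y-y^*|]$ from below for the modified network. Enlarge $\kappa$ so that the whole update $(U_i,\mu_i)\mapsto G(U_i+Y_i(U_i,\mu_i))$ is $\kappa$-Lipschitz in each argument.

**Population states.** Let $\mathcal D_i$ be the set of demonstrations other than $i$ that are visible from $i$. Define $\bar U_i^l(z;s)$ by the same updates, with $\mu_i$ replaced by
$$\frac1{n_i}\sum_{j\in\mathcal D_i}\mathbb E_{z'\sim P_s}K_{ij}\big(\bar U_i^{l-1}(z;s),\bar U_j^{l-1}(z';s)\big).$$
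Let $\delta_l(i)$ be the $L^2$ distance, over task and prompt, between the actual state $U_i^l$ and $\bar U_i^l(z_i;s)$. Then $\delta_0(i)=0$. The Lipschitz bounds and conditional independence give
$$\delta_l(i)\le(\kappa+\kappa^2)\,\delta_{l-1}(i)+\frac{\kappa^2}{n_i}\sum_{j\in\mathcal D_i}\delta_{l-1}(j)+\frac{2\kappa^2}{\sqrt{n_i}}.$$
The last term covers the sampling error and the contribution of the test sequence. For either mask, $\sum_{j\in\mathcal D_i}n_j^{-1/2}\le2\sqrt{n_i}$. By induction,
$$\delta_l(i)\le(6\kappa^2)^l/\sqrt{n_i}.\tag{4}$$

**Dependence on the secret.** Let $A_l=\max\{1,\ \max_{i,z}|\bar U_i^l(z;\cdot)|_*\}$, so that $A_0=1$. Each integrand above satisfies the hypothesis of Lemma 7 with $A=2\kappa A_{l-1}$. Hence $A_l\le53\kappa^2q^{g/4}A_{l-1}$. For every $i$, $z$ and $r>g$, it follows that
$$\big\|\bar U_i^l(z;s)-\bar U_i^l(z;s^{[r]})\big\|_{L^2}\le(53\kappa^2)^l\,q^{-(r-(l+1)g)/4}.\tag{5}$$

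Let $F$ be the value of $\hat y$ read from $\bar U_{n+1}^D(z_{n+1};s^{[T]})$. This readout is $\sqrt\beta$-Lipschitz, and $\beta\le\Lambda$. By (4), by (5) with $r=T$, and by the density bound $4$,
$$\mathbb E|\hat y-F|\le\sqrt\beta\left(\frac{(6\kappa^2)^D}{\sqrt n}+4(53\kappa^2)^Dq^{-(R-D)g/4}\right)\le\frac1{1200}$$
when $C$ is large. Lemma 6 applies to $F$, so $\mathrm{Err}_0\ge1/48-1/1200=1/50$. ∎

### E.2 The upper bound

We return to the notation of Appendix B. Put $\ell=\min\{L,\ d+m+1\}$.

**Lemma 8.** There is $\zeta=N^{-O(d)}$ with the following property. If the laws of $o_{1:\ell}$ under two models are within $\zeta$ in $\ell_1$, then $\|\mathbb P-\mathbb P'\|_1\le\varepsilon/4$.

*Proof.* We may assume $\ell<L$. Let $\theta$ be a sufficiently small inverse polynomial in $N$.

Start an orthonormal list with $u_0=v(\emptyset)/\|v(\emptyset)\|$. While some $B_ou_i$ is at distance at least $\theta$ from the span of the list, append its normalized residual. The list stays in $\mathcal W$, so it has at most $d+1$ vectors.

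By induction, $u_j$ is a combination of vectors $v(w)$ with $|w|\le j$. The coefficients have $\ell_1$ norm at most
$$\sqrt J\,\big((1+(d+1)\Gamma)/\theta\big)^j=N^{O(d)}.$$
Let $\Pi$ be the orthogonal projection onto the final span, and put $\Delta=B-B'$. For $|w|\le d$, the hypothesis gives $\|\Delta v(w)\|\le(\Gamma+1)\zeta$. We can therefore choose $\zeta=N^{-O(d)}\le\theta$ so that $\|\Delta\Pi\|\le\theta$.

Define $\tilde v(\emptyset)=v(\emptyset)$ and $\tilde v(wo)=\Pi B_o\tilde v(w)$. Put $a_t=\sum_{|w|=t}\|v(w)-\tilde v(w)\|$. The stopping rule gives $\|(I-\Pi)B_o\Pi\|\le\theta\sqrt{d+1}$. Telescoping as in (2) and applying (1), we get
$$a_t\le\Gamma p\,\theta\sqrt{d+1}\,\sum_{r<t}(1+a_r).$$
By induction, $a_t\le2L\Gamma p\,\theta\sqrt{d+1}\le1$ for $t\le L$. Consequently,
$$\sum_{|w|=t}\|\Delta v(w)\|\le2\theta+2\Gamma a_t\le N^{O(1)}\theta,$$
where the exponent does not depend on $\theta$. Apply (3). ∎

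The first attention layer uniformly averages the one-hot codes of the demonstrations' first $\ell$ tokens. Call the result $\mu$. Each token also keeps a code of its own sequence.

As in Appendix B.4, fix a shifted grid, now with mesh $\zeta/p^\ell$. For some $\delta=N^{-O(d)}$ and $n\ge N^{Cd}$, the following holds with probability at least $1-\varepsilon/4$: the vector $\mu$ lies in the same cell as the true law of $o_{1:\ell}$, at distance at least $\delta$ from the cell boundaries.

Predict with any model whose law of $o_{1:\ell}$ lies in the cell of $\mu$. By Lemmas 8 and 10, the error is at most $\varepsilon$, whichever distribution is output on the exceptional event. Among inputs at distance at least $\delta$ from the boundaries, different predictions require different codes or values of $\mu$ at least $2\delta$ apart. For $D=1$, Lemma 9 completes the construction.

For $D>1$, put $S=\delta^{-1/D}$. For fixed $n$, only finitely many values of $\mu$ occur. The Gaussian kernel is positive definite, so there are finite-dimensional unit vectors $\varphi_l(\mu)$ with
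$$\langle\varphi_l(\mu),\varphi_l(\mu')\rangle=\exp\big(-S^{2l}\|\mu-\mu'\|^2\big).$$
Set $V=0$ after the first layer, and use the following feed-forward maps.

- The first sends $\mu$ to $\varphi_1(\mu)$. It is $\sqrt2S$-Lipschitz.
- For $1<l<D$, map $\varphi_{l-1}(\mu)$ to $\varphi_l(\mu)$. This is $S$-Lipschitz, because $1-e^{-S^2x}\le S^2(1-e^{-x})$ for $x\ge0$.
- The last reads the prediction from $\varphi_{D-1}(\mu)$ and the code. If $\|\mu-\mu'\|\ge2\delta$, then $\|\varphi_{D-1}(\mu)-\varphi_{D-1}(\mu')\|\ge1/S$. So this map is $O(S)$-Lipschitz.

Each map before the last carries the code along. Extend all of them by Lemma 9, the last with values in the simplex. The scale is $O(S)+N^{O(1)}=N^{O(d/D)}$. ∎

## F Technical lemmas

**Lemma 9 (Kirszbraun's theorem).** An $A$-Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to an $A$-Lipschitz map on the whole space. If its values lie in a closed convex set, the extension can be taken with values in that set, by composing with the projection onto it.

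**Lemma 10.** For $k\le L$ and any two laws $\mathbb P,\mathbb P'$ of $o_{1:L}$,
$$\mathbb E_{\mathbb P}\big\|\mathbb P(\cdot\mid o_{1:k-1})-\mathbb P'(\cdot\mid o_{1:k-1})\big\|_1\le2\|\mathbb P-\mathbb P'\|_1,$$
with conditionals on null histories chosen arbitrarily.

*Proof.* For each history $w$ and symbol $o$,
$$\mathbb P(w)\,\big|\mathbb P(o\mid w)-\mathbb P'(o\mid w)\big|\le|\mathbb P(wo)-\mathbb P'(wo)|+|\mathbb P'(w)-\mathbb P(w)|\,\mathbb P'(o\mid w).$$
Sum over $w$ and $o$. ∎
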